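# A polynomial converse to the hypothesis-testing bound for quantum simulation of nonlinear differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear flow that separates nearby initial conditions acts as a state discriminator, so the sample complexity of quantum hypothesis testing bounds the cost of simulating it from below. We prove a converse. We consider polynomial differential equations of fixed degree whose coefficient operator has norm at most one. Solutions are encoded in the amplitudes of a pure state with one reference component. Suppose that a trajectory stays in the unit ball up to time $T$, and that infinitesimal perturbations along it grow by at most a factor $\kappa$. We give a quantum algorithm that prepares the final state to error $\varepsilon$ from $\operatorname{poly}(\kappa,T,\log(1/\varepsilon))$ copies of the initial state. Given a block encoding of the coefficients, its gate count is also polylogarithmic in the dimension. No dissipation, weak nonlinearity, or non-resonance condition is needed. For equations that leave the unit ball invariant, let $\Gamma$ be the largest factor by which the flow reduces the sample complexity of a binary test. At sufficiently small error, the sample complexity of simulation then lies between $\Omega(\Gamma)$ and $\Gamma^3\operatorname{poly}(T,\log(\Gamma/\varepsilon))$. The main tool is a quantum algorithm that follows a path of roots of a polynomial system at a cost polynomial in its length and condition number.

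## I. Introduction

Quantum mechanics is linear, while most differential equations in science are not. A nonlinear flow can pull two nearly identical inputs far apart. A quantum computer can reproduce this only if it has enough copies of the input to tell the two apart. This observation underlies results on nonlinear quantum mechanics [2, 3] and lower bounds for differential equation solvers [4–7].

Cheng, Datta, Liu, Nuradha, Salzmann, and Wilde [1] characterized the sample complexity of binary quantum hypothesis testing. They proposed it as a general tool for proving optimality of simulation algorithms, with nonlinear equations as a leading example. This raises the question of how much the tool can see. If a flow does not make any binary test much easier, can it be simulated efficiently?

Known algorithms need considerably more. The method of Leyton and Osborne [8] uses a number of copies exponential in the number of time steps. Carleman linearization is efficient when dissipation dominates the nonlinearity, as measured by a ratio $R<1$ [4, 9]. It has been extended under non-resonance, stability, and conservation conditions [10, 11], and by shifting the expansion point [12]. Each extension needs conditions that make a truncated linearization converge. Lloyd et al. [13] proposed a mean-field method on many copies, but we know of no rigorous error bound for it in the setting considered here. Other recent algorithms treat particular classes of nonlinear Schrödinger dynamics [6, 14]. To our knowledge, no earlier algorithm is proved efficient for all bounded trajectories of polynomially bounded sensitivity.

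In this paper we give such an algorithm, for polynomial equations normalized as in Section III. The paper has three main parts.

1. The first part recalls the hypothesis-testing results that we use, and defines the sample complexity of simulation.

2. The second part contains the results. Theorem 5 is a quantum algorithm for following roots of polynomial systems. Theorem 6 applies it to differential equations. Theorem 7 shows that, when the unit ball is invariant and the error is small, the hypothesis-testing bound is tight up to a polynomial in itself, the evolution time, and the logarithm of the inverse error.

3. The third part gives applications. It also shows that the converse fails if solutions are encoded as density matrices.

The lower bound in Theorem 7 is of the familiar kind. Our contribution is the upper bound.

## II. Background

### A. Notation

All spaces are finite dimensional, and $\|\cdot\|$ is the Euclidean or operator norm. We identify a unit vector with its pure state. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. Errors are measured in the trace distance $\frac12\|\rho-\sigma\|_1$, which equals $\sqrt{1-F}$ for pure states.

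A *block encoding* of a contraction $B$ is a unitary $U$ with $B=(\langle0|\otimes I)U(|0\rangle\otimes I)$. The two ancilla registers may differ in size. A query is one use of controlled $U$ or $U^\dagger$, and arbitrary one- and two-qubit gates are allowed. We use the standard constructions for products and linear combinations of block encodings [24]. To *apply $B$ with heralding* is to perform a measurement whose successful outcome has Kraus operator $B$.

Let $\mathcal V=\mathbb Ce_0\oplus\mathbb C^d$. For $u\in\mathbb C^d$, define
$$
\hat u=e_0+u,\qquad \psi_u=\hat u/\|\hat u\|. \tag{1}
$$
The reference component $e_0$ retains the norm and phase of $u$. A nonlinear flow generally depends on both.

### B. Binary quantum hypothesis testing

Let $n^*(\rho,\sigma)$ be the least number of copies that distinguishes two equiprobable states with error probability at most $1/10$. It equals one for orthogonal states. For $0<F(\rho,\sigma)<1$, Theorem 6 and Corollary 8 of [1] give
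$$
n^*(\rho,\sigma)=\left\lceil\frac{\ln(25/9)}{-\ln F(\rho,\sigma)}\right\rceil\quad\text{for pure states}, \tag{2}
$$
$$
\frac{\ln(5/2)}{-\ln F(\rho,\sigma)}\le n^*(\rho,\sigma)\le\left\lceil\frac{2\ln5}{-\ln F(\rho,\sigma)}\right\rceil\quad\text{in general}. \tag{3}
$$

**Lemma 1.** For distinct $u,v$ in the unit ball,
$$
\tfrac14\|u-v\|^2\le1-F(\psi_u,\psi_v)\le\|u-v\|^2,
$$
$$
\frac1{2\|u-v\|^2}\le n^*(\psi_u,\psi_v)\le\frac9{\|u-v\|^2}.
$$
The upper bound on $1-F$ holds for all $u,v\in\mathbb C^d$.

*Proof.* See Appendix A. ∎

## III. Statement of the problem

Fix an integer $p\ge2$. Implicit constants depend only on $p$. We study the equation
$$
\frac{du}{dt}=f(u):=A\,\hat u^{\otimes p},\qquad A:\mathcal V^{\otimes p}\to\mathbb C^d,\quad\|A\|\le1, \tag{4}
$$
on a time interval $[0,T]$ with $T\ge1$. Its flow is denoted by $\Phi_t$.

**Remark 1 (Normalization).** Consider $du/dt=\sum_{i=0}^pA_iu^{\otimes i}$, with block encodings of $A_i/\alpha_i$ and a trajectory of norm at most $r$ up to time $t_0$. Rescaling $u$ and $t$ gives (4), with the trajectory in the unit ball and $T=t_0\sum_i\alpha_ir^{i-1}$. The strength of the nonlinearity therefore enters through $T$. For a discretized partial differential equation, $T$ can grow with the resolution.

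**Definition 2 (Sensitivity).** The sensitivity of a trajectory $u(t)$ on $[0,T]$ is
$$
\max_{0\le s\le t\le T}\|D\Phi_{t-s}(u(s))\|.
$$

This quantity involves only the linearized equation along that one trajectory.

For the next two definitions, let $\Omega$ be the closed unit ball of $\mathbb C^d$, or of $\mathbb R^d$ if $A$ is real. Assume that $\Omega$ is *invariant*, meaning that $\Phi_t(\Omega)\subseteq\Omega$ for all $t\ge0$.

**Definition 3 (Sample complexity of simulation).** The sample complexity $n_{\rm sim}(T,\varepsilon)$ is the least $n$ with the following property. For each $t\in[0,T]$, there is a channel that maps $\psi_u^{\otimes n}$ to within $\varepsilon$ of $\psi_{\Phi_t(u)}$, simultaneously for all $u\in\Omega$.

**Definition 4 (Discrimination gain).** The discrimination gain of the flow is
$$
\Gamma(T)=\sup_{0\le t\le T}\ \sup_{u\ne v\in\Omega}\ \frac{n^*(\psi_u,\psi_v)}{n^*(\psi_{\Phi_t(u)},\psi_{\Phi_t(v)})}.
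$$

**Remark 2 (Usual amplitude encoding).** If $\|u_0\|$ is known, one controlled use of a circuit preparing $u_0/\|u_0\|$ yields $\psi_{u_0}$. Conversely, projecting out $e_0$ turns $\psi_u$ into $u/\|u\|$ with probability $\|u\|^2/(1+\|u\|^2)$. Our algorithm thus applies in the usual model, with an additional cost polynomial in $1/\|u(T)\|$.

## IV. Sample complexity results

### A. Following a root of a polynomial system

Let $\mathcal H$ be a work space, and let $\varphi\in\mathcal D$ be a unit vector available only through copies. A contraction $Q$ defined on $\mathcal H^{\otimes p}\otimes\mathcal D$ specifies a system of homogeneous polynomial equations $Q(z^{\otimes p}\otimes\varphi)=0$ for $z\in\mathcal H$.

The algorithm holds $N$ work registers. A **round with $Q$** has two steps.

1. Apply $I-\frac14Q^\dagger Q$ with heralding to the first $p$ work registers and a fresh copy of $\varphi$. Discard that copy.
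2. Apply the projector $\Pi_{\rm sym}$ onto the symmetric subspace of $\mathcal H^{\otimes N}$ with heralding.

If $\Psi$ is a root, then $\Psi^{\otimes N}$ passes with certainty and is unchanged. A **run** starts from $\Psi_0^{\otimes N}$ and performs $D$ rounds with each of $Q_1,\dots,Q_J$ in turn. It aborts if any step fails.

**Theorem 5 (Path following).** Let $\mu,L\ge1$ and $\varepsilon\in(0,1)$, and put $\lambda=\ln(2\mu L/\varepsilon)$. There are integers
$$
\mu^2\ln(1/\varepsilon)\le N=O(\mu^2\lambda),\qquad J=O(\mu^2L^2\lambda),\qquad D=O(\mu^4\lambda^2),
$$
depending only on $p,\mu,L,\varepsilon$, for which the following holds. Let $Q_1,\dots,Q_J$ be contractions, and put $G_j(z)=Q_j(z^{\otimes p}\otimes\varphi)$. Suppose that unit vectors $\Psi_0,\dots,\Psi_J$ satisfy, for $1\le j\le J$:

* (a) $G_j(\Psi_j)=0$;
* (b) $\|G_j'(\Psi_j)v\|\ge\|v\|/\mu$ for all $v\perp\Psi_j$;
* (c) $\|\Psi_j-\Psi_{j-1}\|\le L/J$.

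Then $O(\ln(2/\varepsilon))$ runs produce $\Psi_J^{\otimes N}$ to error $\varepsilon$. They use $O(\mu^6L^2\lambda^4)$ copies of $\varphi$ and queries to block encodings of the $Q_j$.

*Proof.* See Appendix B. ∎

Condition (c) holds for equally spaced points on an $L$-Lipschitz path parametrized by $[0,1]$. Nothing is assumed about roots away from the path. They can be numerous or singular, and the tests need not have a global spectral gap.

The proof uses a local substitute for a gap. Call a register *excited* if it is orthogonal to the current root. In a symmetric state with $\ell$ excitations, the tested registers contain one excitation with probability of order $\ell/N$, and several with probability of order $(\ell/N)^2$. By (b), the test detects a single excitation with strength of order $\mu^{-2}$. This first-order effect dominates as long as $\ell\ll N/\mu^2$. A weight that grows exponentially with $\ell$ then shows that the remaining amplitude is exponentially small in $N/\mu^2$.

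Several ingredients have precedents. The parameter $\mu$ is a version of the Shub–Smale condition number for classical homotopy methods [15]. Moving a state by repeated measurement appears in [16, 17], and a related path-following method solves linear systems [18]. Treating polynomial equations as linear constraints on monomials is the Macaulay approach [19]. Stabilizing their roots by dissipation is familiar from cat codes [20], and stabilization by symmetrization is due to [21]. Counting excitations is standard in mean-field theory [22], and exponential weights go back to [23].

### B. Nonlinear differential equations

We regard the entire trajectory as one root of a polynomial system. We then increase the speed of the dynamics from zero to its true value, and follow the root. Solving the linearized system amounts to solving the linearized differential equation, so the sensitivity controls $\mu$.

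**Theorem 6 (Simulation).** Let $T,\kappa\ge1$ and $\varepsilon\in(0,1)$ be given, together with a block encoding of $A$ in (4). There is a quantum algorithm with the following property. If the trajectory starting at $u_0$ stays in the unit ball on $[0,T]$ and has sensitivity at most $\kappa$, then the algorithm outputs $\psi_{u(T)}$ to error $\varepsilon$. It uses
$$
O\!\left(\kappa^6\,T^{6p+8}\ln^4(2\kappa T/\varepsilon)\right) \tag{5}
$$
copies of $\psi_{u_0}$ and queries to the block encoding. The number of further gates is polynomial in $\kappa$, $T$, $\log(1/\varepsilon)$, $\log d$, and the number of ancillas of the block encoding.

*Proof.* See Appendix C. ∎

The algorithm needs no preparation circuit for $\psi_{u_0}$, and no information about the trajectory beyond the two stated bounds.

### C. Comparison with the hypothesis-testing bound

By Lemma 1, the discrimination gain equals the square of the largest sensitivity on $\Omega$, up to a constant factor. This leads to the following bounds.

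**Theorem 7 (Sample complexity of simulation).** Suppose that (4) leaves $\Omega$ invariant. Let $T\ge1$, and write $\Gamma=\Gamma(T)$. For every $\varepsilon\in(0,1)$,
$$
n_{\rm sim}(T,\varepsilon)=O\!\left(\Gamma^3\,T^{6p+8}\ln^4(2\Gamma T/\varepsilon)\right). \tag{6}
$$
There is also a constant $c_0>0$, depending only on $p$, such that
$$
n_{\rm sim}(T,\varepsilon)\ge\frac{\Gamma}{1152}\qquad\text{whenever}\quad\varepsilon\le\frac{c_0}{T\sqrt\Gamma}. \tag{7}
$$

*Proof.* See Appendix D. ∎

**Corollary 8.** Consider a family of equations (4) indexed by a size parameter $n$, each leaving its unit ball invariant. Suppose that $p$ is fixed and $T\le\operatorname{poly}(n)$. The following are equivalent:

1. $\Gamma(T)\le\operatorname{poly}(n)$.
2. $n_{\rm sim}(T,\varepsilon)\le\operatorname{poly}(n,\log(1/\varepsilon))$ for all $\varepsilon$.

If the operators $A$ have block encodings with $\operatorname{poly}(n)$ gates and qubits, these are also equivalent to:

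3. The simulation can be performed by circuits of size $\operatorname{poly}(n,\log(1/\varepsilon))$.

*Proof.* Statement 1 implies 2 by (6), and it implies 3 by Theorem 6 and (D1). Clearly 3 implies 2. If 2 holds, take $\varepsilon=c_0/(T\sqrt\Gamma)$ in (7). This gives $\Gamma\le\operatorname{poly}(n,\log\Gamma)$, and hence $\Gamma\le\operatorname{poly}(n)$. ∎

Thus, for these equations, every superpolynomial obstruction to high-precision simulation is witnessed by a test between two pure states.

## V. Applications and further avenues of research

### A. Beyond weak nonlinearity

The weakly nonlinear dissipative regime of [4, 9] is a regime of bounded sensitivity.

**Proposition 9.** Let $f(u)=A_0+A_1u+A_2u^{\otimes2}$, with $A_1+A_1^\dagger\le-2bI$ and $b>0$. Let $u_0\neq0$, and suppose that
$$
R:=\frac1b\left(\|A_2\|\|u_0\|+\frac{\|A_0\|}{\|u_0\|}\right)<1.
$$
Then $\|u(t)\|\le\|u_0\|$ for all $t\ge0$, and the sensitivity is at most $1/(1-R)$ on every interval $[0,T]$.

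*Proof.* See Appendix E. ∎

Carleman methods have much better exponents than (5) in this regime. Theorem 6, however, also covers trajectories for which $R$ is large or undefined. The sensitivity equals one whenever $f'(u)+f'(u)^\dagger\le0$ along the trajectory. This includes the gradient flow of any convex real polynomial, even one with no quadratic part. The theorem also allows trajectories that separate polynomially in time.

Theorem 7 applies, after rescaling, to real quadratic equations with an energy-conserving nonlinearity, linear damping, and constant forcing. These have an invariant ball, and they include Galerkin truncations of the Navier–Stokes equations. It also applies to the discrete Gross–Pitaevskii equation, written and encoded in the real variables $(\operatorname{Re}u,\operatorname{Im}u)$.

**Implications and future directions:** Instability can make fluid simulation expensive [7]. In the setting of Corollary 8, superpolynomial sensitivity is the only possible cause. It remains to identify physical flows for which both the sensitivity and the normalized time $T$ are small compared with the dimension.

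### B. Nonlinear equations and convex minimization

Quantum gradient descent on amplitude-encoded vectors, as in [25], consumes a number of copies exponential in the number of iterations. Theorem 6 avoids this growth.

**Corollary 10.** Let $f(u)=A\hat u^{\otimes p}$ with $A$ real and block encoded, and let $0<\nu\le1$. Suppose that $\|f(0)\|<\nu$ and that $f'(u)+f'(u)^{\mathsf T}\ge2\nu I$ on the real unit ball. Then $f$ has a unique zero $u_*$ in that ball. The state $\psi_{u_*}$ can be prepared to error $\varepsilon$ with $\operatorname{poly}(1/\nu,\log(1/\varepsilon))$ queries.

*Proof.* On the unit sphere, $\langle u,f(u)\rangle\ge\nu-\|f(0)\|>0$. The flow of $-f$ therefore preserves the ball. It contracts the ball at rate $\nu$, so it has sensitivity one and a unique equilibrium $u_*$. Apply Theorem 6 with $u_0=0$, $T=1+\nu^{-1}\ln(2/\varepsilon)$, and error $\varepsilon/2$. Lemma 1 completes the proof. ∎

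### C. Equations for density matrices

Reference [1] also suggests hypothesis testing as a source of lower bounds when a matrix-valued solution is encoded as a density matrix. For that encoding, there is no dimension-independent converse, even for linear equations.

**Proposition 11.** Consider $d\rho/dt=\rho^{\mathsf T}-\rho$ on $d\times d$ density matrices. For distinct initial states $\rho,\sigma$ and all $t\ge0$,
$$
n^*(\rho,\sigma)\le5\,n^*(\rho(t),\sigma(t)).
$$
Nevertheless, a channel that maps $\rho^{\otimes n}$ to within $1/10$ of $\rho(1)$ for every $\rho$ requires $n\ge0.33d-1$.

*Proof.* See Appendix E. The argument uses the standard bound on approximate transposition (compare [26]). ∎

**Implications and future directions:** A converse for density matrices will need a stronger assumption on the generator, perhaps complete boundedness. Vectorizing the matrix is an alternative. For Riccati equations, however, the operator norm of matrix multiplication grows with the dimension, and this enters $T$.

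## VI. Summary and future directions

We showed that a bounded trajectory of a normalized polynomial differential equation can be simulated at a cost polynomial in its sensitivity, its duration, and the logarithm of the inverse error. When the unit ball is invariant, this makes binary hypothesis testing a complete criterion for efficient high-precision simulation.

Our exponents are large, and we have not optimized them. The main open question is whether $\Gamma^3$ in (6) can be replaced by $\Gamma^{1+o(1)}$. The lower bound (7) also requires small error, and we do not characterize the sample complexity at constant error. Finally, Theorem 5 does not refer to time evolution, so it may be useful for boundary value problems and nonlinear eigenvalue problems.

## References

1. H.-C. Cheng, N. Datta, N. Liu, T. Nuradha, R. Salzmann, and M. M. Wilde, An invitation to the sample complexity of quantum hypothesis testing, arXiv:2403.17868.
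2. D. S. Abrams and S. Lloyd, Phys. Rev. Lett. **81**, 3992 (1998).
3. A. M. Childs and J. Young, Phys. Rev. A **93**, 022314 (2016).
4. J.-P. Liu, H. Ø. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa, and A. M. Childs, Proc. Natl. Acad. Sci. USA **118**, e2026805118 (2021).
5. D. Lewis, S. Eidenbenz, B. Nadiga, and Y. Subaşı, Quantum **8**, 1509 (2024).
6. N. Brüstle and N. Wiebe, Quantum and classical algorithms for nonlinear unitary dynamics, arXiv:2410.07685.
7. A. Ameri, J. Carolan, A. M. Childs, and H. Krovi, Quantum lower bounds for simulating fluid dynamics, arXiv:2603.12161.
8. S. K. Leyton and T. J. Osborne, A quantum algorithm to solve nonlinear differential equations, arXiv:0812.4423.
9. H. Krovi, Quantum **7**, 913 (2023).
10. H.-C. Wu, J. Wang, and X. Li, Quantum algorithms for nonlinear dynamics: Revisiting Carleman linearization with no dissipative conditions, arXiv:2405.12714.
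11. D. Jennings et al., Quantum algorithms for general nonlinear dynamics based on the Carleman embedding, arXiv:2509.07155.
12. K. Wang, Z. Jia, S. Veerapaneni, and Z. Ding, Quantum algorithms for nonlinear differential equations via pivot-shifted Carleman linearization, arXiv:2605.20071.
13. S. Lloyd et al., Quantum algorithm for nonlinear differential equations, arXiv:2011.06571.
14. Y. Ito, H. Hakoshima, and K. Fujii, arXiv:2609.37802.
15. M. Shub and S. Smale, J. Amer. Math. Soc. **6**, 459 (1993).
16. A. M. Childs, E. Deotto, E. Farhi, J. Goldstone, S. Gutmann, and A. J. Landahl, Phys. Rev. A **66**, 032314 (2002).
17. D. Aharonov and A. Ta-Shma, Adiabatic quantum state generation and statistical zero knowledge, STOC 2003.
18. Y. Subaşı, R. D. Somma, and D. Orsucci, Phys. Rev. Lett. **122**, 060504 (2019).
19. Y.-A. Chen and X.-S. Gao, arXiv:1712.06239.
20. M. Mirrahimi et al., New J. Phys. **16**, 045014 (2014).
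21. A. Barenco, A. Berthiaume, D. Deutsch, A. Ekert, R. Jozsa, and C. Macchiavello, SIAM J. Comput. **26**, 1541 (1997).
22. P. Pickl, Lett. Math. Phys. **97**, 151 (2011).
23. J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).
24. A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, STOC 2019.
25. P. Rebentrost, M. Schuld, L. Wossnig, F. Petruccione, and S. Lloyd, New J. Phys. **21**, 073023 (2019).
26. F. Buscemi, G. M. D'Ariano, P. Perinotti, and M. F. Sacchi, Phys. Lett. A **314**, 374 (2003).

## Appendix A: Proof of Lemma 1

Put $\delta=v-u$ and $x=1-F(\psi_u,\psi_v)$. The Gram determinant of $\hat u,\hat v$ equals that of $\hat u,\delta$. Hence
$$
x=\frac{(1+\|u\|^2)\|\delta\|^2-|\langle u,\delta\rangle|^2}{(1+\|u\|^2)(1+\|v\|^2)}.
$$
The numerator lies between $\|\delta\|^2$ and $(1+\|u\|^2)\|\delta\|^2$. This proves the bounds on $x$.

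Let $a=\ln(25/9)\in(1,1.03)$. By (2) and $x\le-\ln(1-x)\le x/(1-x)$,
$$
\frac1{2x}\le\frac{a}{(1+a)x}\le\max\left\{1,\frac{a(1-x)}x\right\}\le n^*\le\frac{1+a}x.
$$
These inequalities also hold when $x=1$. Inserting the bounds on $x$ completes the proof. ∎

## Appendix B: Proof of Theorem 5

### 1. Implementing a round

One additional ancilla turns a block encoding of $Q$ into a block encoding $U$ of $Q/2$. Let $P$ be the projector onto the zero state of its output ancillas. Apply $U$, measure $P$, and abort if the outcome is $P$. Then apply $U^\dagger$, and abort unless the input ancillas are zero. The successful Kraus operator is
$$
(\langle0|\otimes I)U^\dagger(I-P)U(|0\rangle\otimes I)=I-\tfrac14Q^\dagger Q=:K.
$$

The projector $\Pi_{\rm sym}$ is the average of all permutations of the registers. It can therefore be applied with heralding using $O(N^2)$ controlled register swaps [21].

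In the analysis we keep the discarded copies in an auxiliary system. A successful round is then the linear contraction
$$
\mathcal R\xi=\Pi_{\rm sym}K(\xi\otimes\varphi).
$$

### 2. One round

Fix $Q=Q_j$, $G=G_j$, and $\Psi=\Psi_j$. Let $k\ge1$ be an integer, and set
$$
N=\lceil100p^2\mu^2k\rceil,\qquad\theta=2^{1/p}.
$$
Let $\Pi_\ell$ project onto the states in which exactly $\ell$ work registers lie in $\Psi^\perp$ and the others equal $\Psi$. Define
$$
W=\sum_\ell\theta^\ell\,\Pi_\ell=\bigl(|\Psi\rangle\langle\Psi|+\theta(I-|\Psi\rangle\langle\Psi|)\bigr)^{\otimes N}.
$$
These operators commute with $\Pi_{\rm sym}$. Write $\Pi_{\rm mid}=\sum_{\ell=1}^k\Pi_\ell$ and $\Pi_{\rm hi}=\sum_{\ell>k}\Pi_\ell$.

**Lemma 12.** Let $\xi$ be a vector of the work registers and any auxiliary system, with $\xi=\Pi_{\rm sym}\xi=\Pi_{\rm mid}\xi$. Then
$$
\|W\mathcal R\xi\|^2\le\left(1-\frac1{16N\mu^2}\right)\|W\xi\|^2.
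$$

*Proof.* Let $E_i$ project onto exactly $i$ excitations among the first $p$ registers. The factor of $W$ on these registers is $w=\sum_{i=0}^p\theta^iE_i$, and $\|w\|\le2$.

Put $\zeta=W\xi\otimes\varphi$, $x=Qw^{-1}\zeta$, and $x'=Qw\zeta$. The remaining factors of $W$ commute with $K$, so
$$
\|W\mathcal R\xi\|^2\le\|wKw^{-1}\zeta\|^2=\|\zeta-\tfrac14wQ^\dagger x\|^2\le\|\zeta\|^2-\tfrac12\operatorname{Re}\langle x',x\rangle+\tfrac14\|x\|^2. \tag{B1}
$$

Let $a=QE_1\zeta$, $\alpha=\|a\|$, and $\beta=\|\sum_{i\ge2}E_i\zeta\|$. Condition (a) gives $QE_0\zeta=0$. Therefore
$$
x=\theta^{-1}a+b,\qquad x'=\theta a+b',\qquad\|b\|\le\theta^{-2}\beta,\qquad\|b'\|\le2\beta.
$$
It follows that $\operatorname{Re}\langle x',x\rangle\ge\alpha^2-3\alpha\beta-2\beta^2$ and $\|x\|\le\alpha+\beta$. Substituting in (B1) and using $2\alpha\beta\le\alpha^2/8+8\beta^2$, we obtain
$$
\|\zeta\|^2-\|W\mathcal R\xi\|^2\ge\tfrac14\alpha^2-2\alpha\beta-\tfrac54\beta^2\ge\tfrac18\alpha^2-10\beta^2. \tag{B2}
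$$

Next we bound $\alpha$ from below. For $v\perp\Psi$, let
$$
Sv=p^{-1/2}\sum_{i=1}^p\Psi^{\otimes(i-1)}\otimes v\otimes\Psi^{\otimes(p-i)}.
$$
This is an isometry from $\Psi^\perp$ onto the symmetric vectors in the range of $E_1$. We have $Q(Sv\otimes\varphi)=p^{-1/2}G'(\Psi)v$. By (b), this map is bounded below by $1/(\mu\sqrt p)$, and so is its tensor product with an identity. Since $E_1\zeta$ is symmetric in the first $p$ registers,
$$
\alpha^2\ge\frac{\|E_1\zeta\|^2}{p\mu^2}. \tag{B3}
$$

By symmetry, every set of $\ell$ excited registers carries the same weight in $\Pi_\ell\zeta$. Thus
$$
\|E_i\zeta\|^2=\sum_{\ell=1}^k\Pr[X_\ell=i]\,\|\Pi_\ell\zeta\|^2,
$$
where $X_\ell$ is the size of the intersection of $\{1,\dots,p\}$ with a uniformly random $\ell$-element subset of $\{1,\dots,N\}$. With $r_\ell=p\ell/N$, we have $\mathbb EX_\ell=r_\ell$ and $\mathbb E[X_\ell(X_\ell-1)]\le r_\ell^2$. Consequently,
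$$
\Pr[X_\ell=1]\ge r_\ell-r_\ell^2,\qquad\Pr[X_\ell\ge2]\le r_\ell^2/2.
$$
Together with (B3), this bounds the right side of (B2) from below by
$$
\sum_{\ell=1}^k\left(\frac{r_\ell-r_\ell^2}{8p\mu^2}-5r_\ell^2\right)\|\Pi_\ell\zeta\|^2.
$$
For $\ell\le k$, the choice of $N$ gives $r_\ell\le1/(100p\mu^2)$. Each coefficient is therefore at least
$$
\frac{r_\ell}{p\mu^2}\left(\frac{0.99}8-0.05\right)\ge\frac{\ell}{16N\mu^2}\ge\frac1{16N\mu^2}.
$$
Since $\|\zeta\|=\|W\xi\|$, the lemma follows. ∎

### 3. Repeated rounds

**Lemma 13.** Let $D=\lceil32N\mu^2k\rceil$, and let $\xi\in\mathcal H^{\otimes N}$ be a symmetric unit vector. Then $\mathcal R^D\xi=\Psi^{\otimes N}\otimes\gamma+e$, where
$$
|\langle\Psi^{\otimes N},\xi\rangle|\le\|\gamma\|\le1,\qquad\|e\|\le(D+2)\,\theta^{-k}\|W\xi\|.
$$

*Proof.* Define $\gamma$ and $e$ by $\Psi^{\otimes N}\otimes\gamma=\Pi_0\mathcal R^D\xi$ and $e=(I-\Pi_0)\mathcal R^D\xi$. The operators $K$ and $\Pi_{\rm sym}$ are Hermitian, and both fix $\Psi^{\otimes N}\otimes\varphi$. Hence
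$$
\langle\Psi^{\otimes N}\otimes\varphi^{\otimes D},\mathcal R^D\xi\rangle=\langle\Psi^{\otimes N},\xi\rangle.
$$
Since $\mathcal R$ is a contraction, the bounds on $\gamma$ follow.

Set $\xi_0=\Pi_{\rm mid}\xi$ and $\xi_{i+1}=\Pi_{\rm mid}\mathcal R\xi_i$. Lemma 12 applies to each $\xi_i$ and gives
$$
\|W\mathcal R\xi_i\|\le\|W\xi\|,\qquad\|\xi_D\|\le\|W\xi_D\|\le\exp(-k)\|W\xi\|.
$$
At each step, split the current vector into its $\Pi_0$, $\Pi_{\rm mid}$, and $\Pi_{\rm hi}$ parts. Later rounds keep each $\Pi_0$ part in the range of $\Pi_0$, and they do not increase the norm of any $\Pi_{\rm hi}$ part. Therefore
$$
\|e\|\le\|\Pi_{\rm hi}\xi\|+\sum_{i=0}^{D-1}\|\Pi_{\rm hi}\mathcal R\xi_i\|+\|\xi_D\|.
$$
Every vector $\chi$ satisfies $\|\Pi_{\rm hi}\chi\|\le\theta^{-k}\|W\chi\|$, and $\exp(-k)\le\theta^{-k}$. This proves the bound on $e$. ∎

### 4. The whole path

Put $J=\lceil2NL^2\rceil$, and let $k$ be the least positive integer such that
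$$
2J(D+2)\,2^{-k/p}\le\varepsilon/10. \tag{B4}
$$
Both $J$ and $D$ are bounded by polynomials in $k,\mu,L$, so $k=O(\lambda)$. Also, (B4) implies $k\ge\ln(1/\varepsilon)$. This gives the stated bounds on $N$, $J$, and $D$.

Apply Lemma 13 at stage $j$, with $\xi=\Psi_{j-1}^{\otimes N}$. Let $\delta=1-|\langle\Psi_j,\Psi_{j-1}\rangle|^2$. By (c), $\delta\le L^2/J^2$, and so $N\delta\le1/(2J)$. Since $\theta^2\le2$,
$$
\|W\xi\|^2=(1-\delta+\theta^2\delta)^N\le\exp(N\delta)\le4.
$$
Stage $j$ thus maps $\Psi_{j-1}^{\otimes N}$ to $\Psi_j^{\otimes N}\otimes\gamma_j+e_j$, where
$$
1\ge\|\gamma_j\|^2\ge(1-\delta)^N\ge1-\frac1{2J},\qquad\|e_j\|\le\frac{\varepsilon}{10J}.
$$

All stages are linear contractions. The unnormalized output of a successful run is therefore
$$
\Psi_J^{\otimes N}\otimes\gamma_1\otimes\dots\otimes\gamma_J+e,\qquad\|e\|\le\varepsilon/10.
$$
The first term has squared norm at least $(1-1/(2J))^J\ge1/2$. A run hence succeeds with probability at least $(2^{-1/2}-1/10)^2>1/3$. Conditioned on success, the work registers have infidelity at most $3(\varepsilon/10)^2$ with $\Psi_J^{\otimes N}$. Their trace distance from it is then at most $\varepsilon/5$.

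Perform up to $\lceil3\ln(2/\varepsilon)\rceil$ runs, and keep the first successful one. All of them fail with probability at most $\varepsilon/2$, so the total error is at most $\varepsilon$. The number of rounds is $O(JD\ln(2/\varepsilon))=O(\mu^6L^2\lambda^4)$. Each round uses one copy of $\varphi$ and two queries. ∎

## Appendix C: Proof of Theorem 6

The constant $c=p^25^{p/2}$ bounds $\|f\|$, $\|f'\|$, and $\|f''\|$ on the ball of radius two. Set
$$
\Lambda=1+(1+T)^p,\qquad\mu=3c\kappa T\,\Lambda\,(2c)^{p-1}2^{p/2},\qquad L=4c^2T.
$$
Let $N,J,D$ be given by Theorem 5 for these parameters and error $\varepsilon/3$. Put $\eta=\min\{\varepsilon/3,1/J\}$, and let $M$ be the least power of two with
$$
M\ge4c^2T^2e^{2cT}/\eta.
$$
We use $M$ time steps. Only $\log M=O(T+\log(1/\eta))$ will enter the cost.

### 1. Discretization

For $s\in[0,1]$, let $h=sT/M$, and define the Euler iterates $u_{m+1}=u_m+hf(u_m)$ for $0\le m<M$. For $i\le m$, define
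$$
Z_{m,i}=(I+hf'(u_{m-1}))\cdots(I+hf'(u_i)),
$$
with $Z_{m,m}=I$. We claim that
$$
\|u_m-u(mh)\|\le\eta,\qquad\|Z_{m,i}\|\le2\kappa. \tag{C1}
$$

Let $\Delta_m=\|u_m-u(mh)\|$. As long as $\Delta_m\le1$, we have $\Delta_{m+1}\le(1+ch)\Delta_m+c^2h^2$. Induction gives
$$
\Delta_m\le ch\bigl((1+ch)^m-1\bigr)\le che^{cT}\le\eta.
$$

Next, let $Y_m=D\Phi_h(u(mh))$. Integrating the linearized equation over one step, and using $ch\le1$, gives
$$
\|Y_m-I-hf'(u_m)\|\le h\bigl[c(e^{ch}-1)+c(ch+\Delta_m)\bigr]\le4c^2h^2e^{cT}.
$$
Both $Y_m$ and $I+hf'(u_m)$ have norm at most $e^{ch}$. Telescoping the products shows that
$$
\|Z_{m,i}-D\Phi_{(m-i)h}(u(ih))\|\le4c^2The^{2cT}\le1.
$$
Since $\kappa\ge1$, this proves (C1).

### 2. The polynomial system

Let $\mathcal Y=\mathbb C^M\otimes\mathbb C^d$ and $\mathcal H=\mathbb Ce_0\oplus\mathcal Y$. We write vectors of $\mathcal Y$ as
$$
y=M^{-1/2}\sum_{m=0}^{M-1}|m\rangle\otimes y_m,\qquad\text{so that}\qquad\|y\|^2=\frac1M\sum_m\|y_m\|^2,
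$$
and we put $\hat y=e_0+y$. Define $x_m(y)\in\mathbb C^d$ and $\mathcal F_s(y)\in\mathcal Y$ by
$$
x_m(y)=u_0+\frac TM\sum_{i<m}y_i,\qquad\mathcal F_s(y)_m=y_m-sf(x_m(y)).
$$
The vector $y(s)$ with components $sf(u_m)$ satisfies $x_m(y(s))=u_m$ and $\mathcal F_s(y(s))=0$. Its norm is at most $c$. Let
$$
\Psi(s)=\hat y(s)/\|\hat y(s)\|,\qquad\varphi=\psi_{u_0}^{\otimes p}.
$$
In particular, $\Psi(0)=e_0$ is a known basis state.

We now express $\mathcal F_s$ through an operator that does not depend on $u_0$. Let $P_{\mathcal Y}:\mathcal H\to\mathcal Y$ be the orthogonal projection. For $0\le m\le M$, define
$$
S_m=\Bigl(M^{-1/2}\sum_{i<m}\langle i|\otimes I\Bigr)P_{\mathcal Y}:\ \mathcal H\to\mathbb C^d\subset\mathcal V,
$$
$$
B_m=\langle e_0|\otimes I_{\mathcal V}+T\,S_m\otimes\langle e_0|:\ \mathcal H\otimes\mathcal V\to\mathcal V.
$$
Then $B_m(\hat y\otimes\hat u_0)=e_0+x_m(y)$. On $(\mathcal H\otimes\mathcal V)^{\otimes p}\cong\mathcal H^{\otimes p}\otimes\mathcal V^{\otimes p}$, define
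$$
Q(s)=\frac1\Lambda\left[(P_{\mathcal Y}\otimes\langle e_0|)\otimes(\langle e_0|\otimes\langle e_0|)^{\otimes(p-1)}-\frac s{\sqrt M}\sum_{m=0}^{M-1}|m\rangle\otimes AB_m^{\otimes p}\right].
$$
By construction,
$$
Q(s)(\hat y^{\otimes p}\otimes\hat u_0^{\otimes p})=\mathcal F_s(y)/\Lambda. \tag{C2}
$$

The operator $S_m$ is block encoded by testing $i<m$ and then projecting the index register onto the uniform superposition. This can be done with $m$ held in a control register. A linear combination then gives $B_m/(1+T)$.

For the sum in $Q(s)$, prepare $m$ in uniform superposition, apply these $p$ controlled block encodings, and then apply that of $A$. One more linear combination gives $Q(s)$ with the normalization $\Lambda$. Thus $Q(s)$ is a contraction, and its block encoding uses one query to $A$ and $\operatorname{poly}(\log M,\log d)$ further gates.

### 3. The hypotheses of Theorem 5

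Take $Q_j=Q(j/J)$ and $\Psi_j=\Psi(j/J)$. Condition (a) follows from (C2).

For (b), suppose that $\mathcal F_s'(y(s))w=r$, and put $\delta_m=(T/M)\sum_{i<m}w_i$. Then
$$
w_m=r_m+sf'(u_m)\delta_m,\qquad\delta_{m+1}=(I+hf'(u_m))\delta_m+\frac TMr_m.
$$
Hence $\delta_m=(T/M)\sum_{i<m}Z_{m,i+1}r_i$. By (C1) and the Cauchy–Schwarz inequality, $\|\delta_m\|\le2\kappa T\|r\|$. Therefore
$$
\|w\|\le(1+2c\kappa T)\|r\|\le3c\kappa T\|r\|. \tag{C3}
$$

Now let $G(z)=Q(s)(z^{\otimes p}\otimes\varphi)$ and $v\perp\Psi(s)$. Write $v=v_0\hat y(s)+w$ with $w\in\mathcal Y$. The vector $v$ is the orthogonal projection of $w$ onto $\Psi(s)^\perp$, so $\|w\|\ge\|v\|$. Since $G$ is homogeneous and vanishes at $\Psi(s)$, we have $G'(\Psi(s))\hat y(s)=0$. Equations (C2) and (C3) give
$$
\|G'(\Psi(s))v\|=\frac{\|\mathcal F_s'(y(s))w\|}{\Lambda\|\hat y(s)\|^{p-1}\|\hat u_0\|^p}\ge\frac{\|v\|}\mu,
$$
where we used $\|\hat y(s)\|\le2c$ and $\|\hat u_0\|\le\sqrt2$.

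For (c), the bound (C1) places $y_m(s)$ within $c\eta$ of $sf(u(sTm/M))$. The derivative of the latter with respect to $s$ has norm at most $c+c^2T\le2c^2T$. Normalization is 1-Lipschitz on vectors of norm at least one. Thus
$$
\|\Psi_j-\Psi_{j-1}\|\le2c^2T/J+2c\eta\le L/J.
$$

### 4. Extracting the final state

Theorem 5 now produces $\Psi(1)^{\otimes N}$ to error $\varepsilon/3$. Pair each work register with a fresh copy of $\psi_{u_0}$, and apply $B_M/(1+T)$ with heralding. Output the result of the first successful trial.

On the ideal state, the trials are independent, and each success yields exactly $\psi_{u_M}$. A trial succeeds with probability at least
$$
\frac1{(1+T)^2\|\hat y(1)\|^2\|\hat u_0\|^2}\ge\frac1{\mu^2}.
$$
All trials fail with probability at most $\exp(-N/\mu^2)\le\varepsilon/3$. By (C1) and Lemma 1, $\psi_{u_M}$ is within $\varepsilon/3$ of $\psi_{u(T)}$. The total error is therefore at most $\varepsilon$.

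Finally, $\mu=O(\kappa T^{p+1})$ and $L=O(T)$, which gives (5). Each round uses $O(N^2)$ swaps of registers with $O(\log M+\log d)$ qubits, two block encodings of $Q(s)$, and checks of their ancillas. This proves the gate bound. ∎

## Appendix D: Proof of Theorem 7

Let
$$
\kappa=\max_{0\le t\le T}\max_{u\in\Omega}\|D\Phi_t(u)\|\ge1.
$$
Because $\Omega$ is a ball, $\kappa$ is the largest Lipschitz constant of the maps $\Phi_t$ on $\Omega$. In the real case, we use that a real matrix has the same norm on $\mathbb R^d$ and $\mathbb C^d$. Lemma 1 gives
$$
\kappa^2/18\le\Gamma\le18\kappa^2. \tag{D1}
$$

By invariance, every trajectory starting in $\Omega$ has sensitivity at most $\kappa$. Every contraction has a block encoding. To simulate until time $t\le T$, apply Theorem 6 to $(t/T)A$. Together with (D1), this proves (6).

For the lower bound, let $c$ be as in Appendix C. For $u,v\in\Omega$, Duhamel's formula gives
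$$
D\Phi_t(u)-D\Phi_t(v)=\int_0^tD\Phi_{t-s}(\Phi_s(u))\bigl[f'(\Phi_s(u))-f'(\Phi_s(v))\bigr]D\Phi_s(v)\,ds.
$$
Hence
$$
\|D\Phi_t(u)-D\Phi_t(v)\|\le cT\kappa^3\|u-v\|. \tag{D2}
$$

Choose $t\le T$, $u_*\in\Omega$, and a unit vector $z\in\Omega$ with $\|D\Phi_t(u_*)z\|=\kappa$. Put
$$
\delta=\frac1{4cT\kappa^2},\qquad u=(1-\delta)u_*,\qquad v=u+\delta z.
$$
The segment from $u$ to $v$ lies in $\Omega$, within distance $2\delta$ of $u_*$. Integrating along it and using (D2),
$$
\|\Phi_t(v)-\Phi_t(u)\|\ge\delta(\kappa-2cT\kappa^3\delta)=\kappa\delta/2.
$$

By Lemma 1, the two target states have trace distance at least $\kappa\delta/4$. The inputs $\psi_u^{\otimes n}$ and $\psi_v^{\otimes n}$ have trace distance $\sqrt{1-F(\psi_u,\psi_v)^n}\le\sqrt n\,\delta$. A channel cannot increase trace distance, so a simulation with error $\varepsilon$ requires
$$
\sqrt n\,\delta\ge\kappa\delta/4-2\varepsilon.
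$$
If $\varepsilon\le\kappa\delta/16=1/(64cT\kappa)$, this gives $n\ge\kappa^2/64\ge\Gamma/1152$. By (D1), the condition on $\varepsilon$ follows from the one in (7) with $c_0=1/(300c)$. ∎

## Appendix E: Proofs of Propositions 9 and 11

*Proof of Proposition 9.* Let $q(x)=\|A_2\|x^2-bx+\|A_0\|$, and let $x(t)$ solve $dx/dt=q(x)$ with $x(0)=x_0=\|u_0\|$. Since $q(x_0)=-bx_0(1-R)<0$, the function $x(t)$ decreases and $q(x(t))$ stays negative. By comparison, $\|u(t)\|\le x(t)$.

The Hermitian part of $f'(u(t))$ is at most $q'(x(t))I$. Therefore
$$
\|D\Phi_{t-s}(u(s))\|\le\exp\int_s^tq'(x(r))\,dr=\frac{|q(x(t))|}{|q(x(s))|}.
$$
Since $q$ is convex, $|q(x(t))|$ first increases, possibly for zero time, and then decreases. If $s$ lies in the decreasing phase, the ratio is at most one. Otherwise, its denominator is at least $bx_0(1-R)$ and its numerator is at most $bx_0$. ∎

*Proof of Proposition 11.* The solution is $\rho(t)=(1-a)\rho+a\rho^{\mathsf T}$, where $a=(1-e^{-2t})/2$. The root fidelity is jointly concave and invariant under transposition, so $F(\rho(t),\sigma(t))\ge F(\rho,\sigma)$. The first claim is trivial for orthogonal initial states. Otherwise, (3) gives
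$$
n^*(\rho,\sigma)\le1+\frac{2\ln5}{\ln(5/2)}\,n^*(\rho(t),\sigma(t))\le5\,n^*(\rho(t),\sigma(t)).
$$

For a pure initial state $\chi$, the state $\rho(1)$ has overlap at least $0.43$ with the complex conjugate $\bar\chi$. The output of the channel therefore has overlap at least $0.33$ with $\bar\chi$.

Restrict the channel to the symmetric subspace of $n$ copies. Its Choi operator $C\ge0$, taken in a real basis, has trace $\binom{n+d-1}n$. The overlap equals $\operatorname{Tr}[C\,|\bar\chi\rangle\langle\bar\chi|^{\otimes(n+1)}]$. Averaging over Haar-random $\chi$ gives
$$
0.33\le\frac{\operatorname{Tr}[C\,\Pi_{\rm sym}]}{\binom{n+d}{n+1}}\le\frac{\binom{n+d-1}{n}}{\binom{n+d}{n+1}}=\frac{n+1}{n+d}.
$$
Hence $n\ge0.33d-1$. ∎
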